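# A SHARP SMOOTHNESS THRESHOLD FOR VARIANCE ESTIMATION IN A NON-STATIONARY BROWNIAN MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* A Brownian motion multiplied by an unknown function $\sigma$, bounded away from zero and infinity, is observed once on a regular grid, with Gaussian measurement error of bounded variance. We ask how much continuity of $\sigma$ is needed to estimate $\sigma^2$ at an interior point. Over functions with a given modulus of continuity $\omega$, consistent estimation is possible if and only if $\liminf_{h\to0}\omega(h)/\sqrt{h\log(1/h)}=0$. For $\omega(h)\propto\sqrt h\,\log^\gamma(e/h)$ with $0\le\gamma<1/2$, the minimax rate is $(\log n)^{2\gamma-1}\log\log n$. Hölder classes of exponent below $1/2$ admit no consistent estimator at a fixed point, yet $\sigma^2$ can be estimated uniformly on the zero set of the Brownian motion. The threshold extends to Matérn fields with known covariance and smoothness less than one, in any dimension.

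*Key words and phrases:* Difference-based estimator, Hermite polynomial, infill asymptotics, Lévy's modulus of continuity, minimax rate, variance function.

## 1. Introduction

A simple way to make a spatial model non-stationary is to multiply a Gaussian process by an unknown function. When only one realization is available, the two factors must be separated by their regularity, and it is customary to take the multiplier to be smooth. Local likelihood (Anderes and Stein (2011)) and smoothing of squared differences (Yang and Zhu (2015); Kim and Zhu (2016)) both work in this way.

Yang and Zhu (2015) studied the model
$$Z_i=\sigma(x_i)W(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$
where $W$ is a standard Brownian motion and the $\epsilon_i$ are independent $N(0,\sigma_\epsilon^2)$ errors, independent of $W$. Their consistency theorem is stated for every Hölder exponent $\beta>0$, but the expansion behind it differentiates $\sigma$. For the same model with a fixed error variance, Munk and Schmidt-Hieber (2010a,b) obtained the $L^2$ rate $n^{-\beta/(4\beta+2)}$, with an upper bound for Sobolev smoothness $\beta>3/2$ and a lower bound for Hölder smoothness $\beta\ge1$.

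In this paper we ask how rough $\sigma$ can be before it can no longer be told apart from $W$. The answer is that $\sigma$ must be smoother than a Brownian path along some sequence of scales, and that nothing more is needed. We also find the minimax rate on a logarithmic scale of classes running from Hölder exponent $1/2$ up to this threshold. Beyond the threshold, we show what can still be recovered in a Hölder class. None of the answers depends on the size of the measurement error, provided it is bounded.

An increment of $\sigma W$ contains the term $W\Delta\sigma$, which acts like an unknown mean. The closest earlier work therefore concerns variance estimation with nuisance means. Wang et al. (2008) used moment matching to determine the effect of a rough mean in regression, and Matias (2002) found logarithmic rates for the noise level in deconvolution. Kotekal (2024) showed that the rate is $\log\log n/\log n$ for independent normal observations with bounded means, which is the rate we find at exponent $1/2$. Our estimator uses Hermite moments, as in Lindsay (1989) and Wu and Yang (2020), and our lower bound uses Gaussian quadrature as in the latter paper.

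The lower bounds of those papers do not transfer to (1.1). Here one function supplies both the target and the nuisance. Moreover, the variance to be hidden depends on the path of $W$, while a prior for $\sigma$ must be independent of $W$. Overcoming this is the main technical step.

Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplement that follows the references.

## 2. Methodology

Throughout, $x_0\in(0,1)$ is fixed and $0\le\sigma_\epsilon\le\tau$ for a constant $\tau$. The error variance may depend on $n$. Our estimators do not use it, and our lower bounds hold even when it is known.

**Definition 1.** A *modulus* is a positive nondecreasing function $\omega$ with $\omega(h)\to0$ as $h\to0$. The class $\mathcal C(\omega)$ consists of all $\sigma:[0,1]\to[1/2,2]$ with $|\sigma(x)-\sigma(y)|\le\omega(|x-y|)$ for $x\ne y$.

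### 2.1. Differences of local averages

Take a lag $h\ge n^{-1/4}$ and points $t_j=t_0+jh$, $j=0,\dots,N$. Let $\bar Z_j$ and $\bar\sigma_j$ be the averages of $Z_i$ and $\sigma(x_i)$ over $x_i\in[t_j,t_j+h^2]$. Each average has at least $h^{-2}/2$ terms. Hence $\bar Z_j=\bar\sigma_jW(t_j)+e_j$, where $e_j$ is centered normal with standard deviation at most $(2+2\tau)h$. The normalized differences are
$$D_j=\frac{\bar Z_j-\bar Z_{j-1}}{\sqrt h}=\bar\sigma_j\xi_j+d_jW(t_{j-1})+\frac{e_j-e_{j-1}}{\sqrt h}. \tag{2.1}$$
Here the $\xi_j=\{W(t_j)-W(t_{j-1})\}/\sqrt h$ are independent standard normal variables. The numbers $d_j=(\bar\sigma_j-\bar\sigma_{j-1})/\sqrt h$ are deterministic, with $|d_j|\le3\omega(h)/\sqrt h$.

If $\omega(h)$ is of order $\sqrt h$ or larger, the second term of (2.1) can contribute as much to $D_j^2$ as the first. It contributes less to high moments, because the $d_j$ are bounded and the $\xi_j$ are not.

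### 2.2. A Hermite moment estimator

Define
$$H_{2k}(y;u)=\sum_{p=0}^k\binom{2k}{2p}(2p-1)!!\,(-u)^py^{2k-2p},$$
which is the coefficient of $t^{2k}/(2k)!$ in $e^{ty-ut^2/2}$. For standard normal $\xi$ and $0\le u\le s^2$,
$$E\,H_{2k}(\mu+s\xi;u)=E\big(\mu+\sqrt{s^2-u}\,\xi\big)^{2k}\ge\{k(s^2-u)/e\}^k, \tag{2.2}$$
since $(2k-1)!!\ge(k/e)^k$. The expectation equals $\mu^{2k}$ at $u=s^2$, and it is large when $u$ is appreciably below $s^2$.

Take $t_0=x_0$ and $N=\lceil h^{-1/4}\rceil$, and put
$$G(u)=\frac1N\sum_{j=1}^NH_{2k}(D_j;u),\qquad \ell=\max\Big\{1,\frac{\omega(h)}{\sqrt h}\Big\},\qquad\hat\ell=6\ell(1+|\bar Z_0|).$$
The estimator is
$$\hat\sigma^2(x_0)=\min\{u\in[0,4]:G(u)\le\hat\ell^{\,2k}\}, \tag{2.3}$$
with the value 4 if there is no such $u$.

### 2.3. Choice of the order

The roughness of $\sigma$ relative to $W$ at lag $h$ is measured by $q$, and we choose the order $k$ accordingly:
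$$q=\frac{\ell^2}{\log(1/h)},\qquad k=\Big\lfloor\frac{\log(1/h)}{32\log(1/q)}\Big\rfloor. \tag{2.4}$$
Since $q\ge1/\log(1/h)$, a small $q$ forces $h$ to be small and $k$ to be large.

## 3. Theoretical Results

**Theorem 1.** *There are constants $q_0,C>0$, depending only on $x_0$ and $\tau$, with the following property. In model (1.1), if $n^{-1/4}\le h<1$ and $q\le q_0$, then the estimator (2.3)–(2.4) satisfies*
$$\sup_{\sigma\in\mathcal C(\omega)}E\{\hat\sigma^2(x_0)-\sigma^2(x_0)\}^2\le Cq^2\log^2(1/q).$$

**Theorem 2.** *In model (1.1), the following are equivalent for any modulus $\omega$.*

(a) $\liminf_{h\to0}\omega(h)/\sqrt{h\log(1/h)}=0$.

(b) *Some estimator of $\sigma^2(x_0)$ has mean squared error tending to zero uniformly over $\mathcal C(\omega)$.*

(c) *Some estimator of $\sigma^2(x_0)$ is consistent at every $\sigma\in\mathcal C(\omega)$.*

**Remark 1.** A Hölder class thus admits a consistent estimator exactly when $\beta\ge1/2$. In particular, Theorem 1 of Yang and Zhu (2015) does not hold for $\beta<1/2$, and no other estimator can repair it. At $\beta=1/2$ their estimator has a worst-case bias that does not vanish. Indeed, if $\sigma(x_i)$ alternates between $1$ and $1+cn^{-1/2}$, then
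$$n\{E(Z_{i+1}-Z_i)^2-2\sigma_\epsilon^2\}=\sigma^2(x_{i+1})+c^2x_i.$$

The next result shows that Theorem 1 is sharp on a scale of classes leading up to the threshold.

**Theorem 3.** *Let $\omega_\gamma(h)=M\sqrt h\,\log^\gamma(e/h)$, with $M>0$ and $0\le\gamma<1/2$. In model (1.1), as $n\to\infty$,*
$$\inf_{T_n}\sup_{\sigma\in\mathcal C(\omega_\gamma)}\big[E\{T_n-\sigma^2(x_0)\}^2\big]^{1/2}\asymp\frac{\log\log n}{(\log n)^{1-2\gamma}},$$
*where the infimum is over all estimators. The rate is attained by (2.3) with $h=n^{-1/4}$.*

**Remark 2.** The idea of the lower bound is as follows. If $\log\sigma$ is random with local variance $v$, then $\log|\sigma W|$ has local variance $S=v+W^{-2}$, and the data determine $S$ very accurately. We make $v$ rough enough to absorb a change in $W^{-2}$. The change could still be seen in the covariation of $S$ with the observed path, so we also give $v$ a random covariation with $\log\sigma$.

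**Theorem 4.** *In model (1.1), let $\omega(h)=Mh^\beta$ with $M>0$ and $0<\beta<1/2$.*

(i) *There is an estimator $\tilde\sigma^2(\cdot)$ such that, uniformly over $\mathcal C(\omega)$,*
$$\sup\{|\tilde\sigma^2(x)-\sigma^2(x)|:x\in[0,1],\ W(x)=0\}=O_p\big(n^{-\beta/8}\sqrt{\log n}\big).$$

(ii) *For every nonempty open $A\subset\mathbb R$ and every sequence of estimators $T_n$, there is a $\sigma\in\mathcal C(\omega)$ for which $|T_n-\sigma^2(x_0)|\,1\{W(x_0)\in A\}$ does not tend to zero in probability.*

**Remark 3.** Estimation is therefore possible where $W$ vanishes, but not on any open range of values of $W$, however close to zero.

Yang and Zhu (2015) mention Matérn processes and higher dimensions as extensions. The threshold carries over to them.

**Theorem 5.** *In (1.1), let $W$ instead be a centered stationary Gaussian field on $[0,1]^d$ with a known Matérn covariance of smoothness $0<\nu<1$. Let the sites form a regular grid with mesh tending to zero, let $x_0$ be an interior point, and define $\mathcal C(\omega)$ on $[0,1]^d$. Then (b) and (c) of Theorem 2 are each equivalent to*
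$$\liminf_{h\to0}\frac{\omega(h)}{h^\nu\sqrt{\log(1/h)}}=0.$$

## 4. Discussion

In the models considered here, one realization determines the variance function exactly when its modulus is negligible, along some sequence of scales, against that of the process. Near this threshold the rates are logarithmic. The results thus describe what a smoothness assumption must supply, and are not a recommendation to use high moments in moderate samples.

The estimator (2.3) uses $\omega$, and we have not studied adaptation. Theorem 1 is shown to be sharp only for the moduli $\omega_\gamma$, and the rate in Theorem 4(i) is not claimed to be optimal. Matérn fields with $\nu\ge1$ would call for higher-order differences and are not covered.

# Supplement: Proofs of the Theorems

## S1. Proof of Theorem 1

Write $s=\sigma(x_0)$ and $w=W(x_0)$. We have $|d_j|\le3\ell$ and $|\bar\sigma_j-s|\le(N+1)\ell\sqrt h$. By (2.1), $D_j=s\xi_j+d_jw+\rho_j$, where $\rho_j$ is centered normal with standard deviation at most
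$$C\big(N\ell\sqrt h+\ell\sqrt{Nh}+\sqrt h\big)\le Ch^{1/5}.$$
Here we used $\ell^2\le\log(1/h)$.

Let $E_\xi$ denote expectation over a new standard normal variable $\xi$, and put
$$g(u)=\frac1N\sum_jE_\xi H_{2k}(s\xi+d_jw;u),\qquad F=\{|w|\le\sqrt k/\ell\}.$$
For $p\le r\le2k$, independence of the $\xi_j$ gives
$$\Big\|\frac1N\sum_jd_j^{\,r-p}(\xi_j^p-E\xi^p)\Big\|_2\le(3\ell)^{r-p}(4k)^{p/2}N^{-1/2}. \tag{S1.1}$$
On $F$ we also have
$$|D_j^r-(s\xi_j+d_jw)^r|\le r|\rho_j|\big(2|\xi_j|+3\sqrt k+|\rho_j|\big)^{r-1}.$$
Apply Hölder's inequality to the last bound, and (S1.1) to the binomial expansion of $(s\xi_j+d_jw)^r$. This yields
$$E\Big[1_F\Big|\frac1N\sum_j\{D_j^r-E_\xi(s\xi+d_jw)^r\}\Big|\Big]\le(Ck)^{r/2}h^{1/8}.$$
For $0\le u\le4$, the coefficient of $y^{2k-2p}$ in $H_{2k}(y;u)$ is at most $\binom{2k}{2p}(8k)^p$ in absolute value. Hence
$$E\Big[1_F\sup_{0\le u\le4}|G(u)-g(u)|\Big]\le(C_1k)^kh^{1/8}. \tag{S1.2}$$

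Take $q_0\le1/C_1$. Since $k/\ell^2\le1/q$, Markov's inequality and (2.4) give
$$P\big(F,\ \sup|G-g|>\ell^{2k}\big)\le q^{-2k}h^{1/8}\le h^{1/16}.$$
Also $P(F^c)\le3\ell^4/k^2$ and $P(|e_0|>1/2)\le Ch^2$.

Outside these three events, $\hat\ell\ge3\ell(1+|w|)$. By (2.2),
$$G(s^2)\le(3\ell|w|)^{2k}+\ell^{2k}\le\hat\ell^{\,2k}.$$
Thus $\hat\sigma^2(x_0)\le s^2$ and $g(\hat\sigma^2(x_0))\le2\hat\ell^{\,2k}$. The inequality in (2.2) now gives
$$0\le s^2-\hat\sigma^2(x_0)\le2e\hat\ell^{\,2}/k.$$
The error never exceeds 4, and $E\hat\ell^{\,4}\le C\ell^4$. So the mean squared error is at most $C(\ell^4/k^2+h^{1/16})$. Finally, for small $q_0$ we have $\ell^2/k\le64q\log(1/q)$ and $h^{1/16}\le C/\log^2(1/h)\le Cq^2$. ∎

## S2. Proof of Theorem 2

Put $m(h)=\sqrt{h\log(e/h)}$, which increases on $(0,1]$. By Lévy's theorem, there is a constant $K$ such that a Brownian path on $[0,1]$ has modulus $Km$ with probability at least $0.9$. The following lemma uses the exchange of paths at a meeting time, familiar from Karlin and McGregor (1959).

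**Lemma 1.** *Suppose an open set $A$ contains a point $w\ne0$ with $|w|\liminf_{h\to0}\omega(h)/m(h)>3K$. Then for any estimators $T_n$ there is a $\sigma\in\mathcal C(\omega)$ for which $|T_n-\sigma^2(x_0)|\,1\{W(x_0)\in A\}$ does not tend to zero in probability.*

*Proof.* Choose $\lambda$ so small that the following hold:

- $I=[x_0-\lambda,x_0+\lambda]\subset(0,1)$;
- $3Km(h)\le|w|\omega(h)$ for $h\le2\lambda$;
- every $y$ with $|y-w|\le2Km(2\lambda)$ satisfies $y\in A$ and $y/w\in[1/2,2]$.

Extend $W$ to $[0,\infty)$. Let $W'$ be an independent Brownian motion started from $w$ at time $x_0-\lambda$. Define a random continuous $\sigma$ by $\sigma=W'/w$ on $I$, with $\sigma$ constant on either side of $I$. It is independent of $W$ and the errors.

Let $R_1$ be the first meeting time of $W$ and $W'$. Let $R_2$ be the first meeting time at or after $\max(R_1,x_0)$. Let $\Phi$ exchange the two paths on $[R_1,R_2]$. This map is an involution that leaves $R_1$ and $R_2$ unchanged. By the strong Markov property at these two times, it preserves the law of $(W,W')$.

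Let $\mathcal E$ be the event that $R_2<x_0+\lambda$ and that the conditions $\sigma\in\mathcal C(\omega)$ and $W(x_0)\in A$ hold both before and after applying $\Phi$. It is invariant under $\Phi$. On $\mathcal E$ the map $\Phi$ does not change $\sigma W$, and so does not change the data. By the triangle inequality,
$$E\big[1_{\mathcal E}\min\{1,|T_n-\sigma^2(x_0)|\}\big]\ge\tfrac12E\big[1_{\mathcal E}\min\{1,|\sigma^2(x_0)-\sigma^2(x_0)\circ\Phi|\}\big]. \tag{S2.1}$$

The right side does not depend on $n$, and we claim that it is positive. With probability at least $1/4-0.2$, both paths have modulus $Km$ on $I$ and $W-W'$ is larger at $x_0$ than at both ends of $I$. This event depends only on increments over $I$. It is therefore independent of $W(x_0-\lambda)$, which has a positive density. So, with positive probability, $W-W'$ is in addition positive at $x_0$ and negative at both ends of $I$.

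In that case $R_1<x_0<R_2<x_0+\lambda$. On $I$, the original and exchanged paths have modulus $3Km$ and stay within $2Km(2\lambda)$ of $w$. Hence $\mathcal E$ occurs and $\Phi$ changes $\sigma^2(x_0)$, which proves the claim.

If $\Pi$ is the law of $\sigma$, the left side of (S2.1) is at most
$$\int_{\mathcal C(\omega)}E_\sigma\big[1\{W(x_0)\in A\}\min\{1,|T_n-\sigma^2(x_0)|\}\big]\,\Pi(d\sigma).$$
By dominated convergence, the integrand cannot tend to zero for every $\sigma$. ∎

If (a) holds, take $h_i\downarrow0$ along which $q\to0$. Theorem 1, applied with the smallest $h_i\ge n^{-1/4}$, gives (b). Clearly (b) implies (c). If (a) fails, Lemma 1 with $A=\mathbb R$ shows that (c) fails. ∎

## S3. Proof of Theorem 3

For $h=n^{-1/4}$ we have $q\asymp(\log n)^{2\gamma-1}$, so Theorem 1 gives the upper bound. For the lower bound we may take $\sigma_\epsilon=0$, since the statistician can add independent errors to the data.

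Write $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $d_H$ is a metric and that total variation is at most $\sqrt2\,d_H$. Its square is jointly convex and is subadditive over products.

Let $\mathcal G_k$ be the $k$-point Gaussian quadrature law for $N(0,1)$. It is symmetric, is supported in $[-2\sqrt k,2\sqrt k]$, and has the normal moments up to order $2k-1$. By the quadrature remainder formula, its higher even moments do not exceed the normal ones.

**Lemma 2.** *Let $\xi\sim N(0,1)$ and $\eta\sim\mathcal G_k$ be independent, and let $0\le t\le1/2$. Then $d_H^2$ between the law of $\xi+t\eta$ and $N(0,1+t^2)$ is at most $t^{4k}$.*

*Proof.* Let $f$ and $g$ be the two densities, and $\varphi$ the standard normal density. Then $g\ge\varphi/\sqrt{1+t^2}$. Expanding $(f-g)/\varphi$ in Hermite polynomials gives
$$d_H^2\le\frac12\int\frac{(f-g)^2}g\le\frac{\sqrt{1+t^2}}2\sum_{p\ge2k}\frac{t^{2p}(E\eta^p-E\xi^p)^2}{p!}.$$
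Now use $(E\eta^p-E\xi^p)^2\le(E\xi^p)^2\le p!$. ∎

**Lemma 3.** *Let $(z_t^+)$ and $(z_t^-)$, $0\le t\le T$, be Markov chains in Euclidean spaces with the same initial law, in which each state records the earlier ones. Time $t$ reveals a function $O_t$ of the state, the same function for both chains. Call certain states good, and suppose each chain stays good with probability at least $1-p$. Suppose that, from any two good states at time $t$ with the same $O_0,\dots,O_t$, the two conditional laws of $O_{t+1}$ are equivalent and have $d_H^2\le\varepsilon_t$. Then the two laws of $(O_0,\dots,O_T)$ are within total variation distance $2p+(2\sum_t\varepsilon_t)^{1/2}$.*

*Proof.* We may assume $\sum\varepsilon_t<1$. Define a law $P^+$ on pairs of paths as follows. Start both at a common initial state, and stop as soon as either is not good. Otherwise draw $O_{t+1}$ from its conditional law for the plus chain. Then update each state independently by its own transition law, conditioned on this value of $O_{t+1}$. Equivalence makes this well defined almost surely. Define $P^-$ in the same way, drawing $O_{t+1}$ from the minus chain.

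The two laws differ only in the draws of $O_{t+1}$. Integrating backwards in time gives $\int\sqrt{dP^+dP^-}\ge\prod(1-\varepsilon_t)$. Hence $P^+\wedge P^-$ has mass at least $1-(2\sum\varepsilon_t)^{1/2}$.

Under $P^+$ the first path is a stopped plus chain, and under $P^-$ the second is a stopped minus chain. Removing the pairs with a state that is not good therefore removes mass at most $2p$ from $P^+\wedge P^-$. The image of what remains under $(O_0,\dots,O_T)$ lies below both laws of the revealed data. ∎

### Step 1. Two priors

Let $n$ be large, and put
$$L=\log n,\qquad V=c_0L^{2\gamma-1}\log L,\qquad\delta=c_1V,$$
with small constants $c_0$ and $c_1\le\sqrt{c_0}$. Note that $1/V\le L$. Let $I=[x_-,x_+]$ consist of $2^J$ design intervals, with length $\lambda\in(V^2/2,V^2]$ and midpoint within $1/n$ of $x_0$. Then $J\le2L$.

Level $j$, for $0\le j<J$, consists of the $2^j$ dyadic subintervals of $I$. Set
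$$h_j=\lambda2^{-j-2},\quad L_j=\log\frac1{h_j},\quad k_j=\Big\lceil\frac{2L_j}{(1-2\gamma)\log L}\Big\rceil,\quad a_j=\frac{\kappa V}{(j+1)^2},$$
where $\kappa$ is a small absolute constant. Let $j_1=\lceil8\log_2L\rceil$ and $j_2=\lceil40\log_2L\rceil$. Call the intervals of level $j_1$ *cells*, and give each cell an independent variable $b\sim N(0,L^{10})$. For an interval of level $j$, let $b_j$ be the variable of its cell if $j\ge j_2$, and zero otherwise.

For a function $f$ and a dyadic interval, write $f^\circ$ for the value at the midpoint. Write $\bar f$ and $\Delta f$ for the average and the difference of the values at the endpoints. Lévy's construction of $W$ is $W^\circ=\bar W+\sqrt{h_j}\,\xi$.

We construct two functions $\theta$ and $v$ alongside it. At $x_\pm$ let $\theta=0$ and $v=V$. At level 0 let $\theta^\circ=\pm\delta$ and $v^\circ=V+a_0U$. At each level $j\ge1$ let
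$$\theta^\circ=\bar\theta+\sqrt{h_j\bar v}\,\eta+\sqrt{c_0h_j}\,L_j^\gamma\zeta,\qquad v^\circ=\bar v+a_jU+b_j\sqrt{h_j/\bar v}\,\eta. \tag{S3.1}$$
Under the square roots, $\bar v$ is truncated to $[V/2,2V]$. Every interval has its own independent variables $\xi,U\sim N(0,1)$, $\eta\sim\mathcal G_{k_j}$, and $\zeta$ with density $\cos^2(\pi z/2)$ on $[-1,1]$.

Interpolate $\theta$ linearly, set it to zero outside $I$, and let $\sigma=e^\theta$. The two signs of $\delta$ give two priors $\Pi^\pm$, under which $\sigma$ is independent of $W$.

Since $(1-2\gamma)\log L\le L_j\le2L$, we have $Vk_j\le C_\gamma c_0L_j^{2\gamma}$. Thus $|\theta^\circ-\bar\theta|\le C_\gamma\sqrt{c_0h_j}\,L_j^\gamma$ at every level. Summing the resulting tent functions gives, for $t=|x-y|$,
$$|\theta(x)-\theta(y)|\le C_\gamma\sqrt{c_0}\sum_j\sqrt{h_j}\,L_j^\gamma\min(1,t/h_j)\le C_\gamma'\sqrt{c_0t}\,\log^\gamma(e/t).$$
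Fix $c_0$ so small that both priors are carried by $\mathcal C(\omega_\gamma)$. From now on, constants may depend on $c_0$, $\kappa$ and $\gamma$, but not on $c_1$, $j$ or $n$.

### Step 2. Revealed variables and good states

Condition on $W(x_-)=w\in[1,2]$. Starting from $W(x_+)$, generate $(W,\theta,v)$ level by level. Draw the variables $b$ in a separate step, as soon as the values at the cell endpoints are known. This gives two Markov chains. At every generated point and in every cell, reveal
$$X=e^\theta W,\qquad S=v+W^{-2},\qquad\Gamma=b-2W^{-4},$$
where $W$ in $\Gamma$ is evaluated at the left end of the cell.

Call a state good if the values generated so far satisfy:

1. $V/2\le v\le2V$ and $|b|\le L^6$;
2. $|W-w|\le V\log L$, and $W$ oscillates by at most $L^{-4}$ on each cell;
3. $\sum(\Delta W)^4/h_j\le\lambda\log L$ at each level $j$, the sum being over the intervals of that level.

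There are at most $2L^8$ cells, each of length at most $V^2L^{-8}$. By normal tail bounds, condition 2 and the bound on $b$ hold with probability tending to one. So does condition 3, by Chebyshev's inequality, because the sum has mean $12\lambda$ and variance $C\lambda^22^{-j}$.

When all $|b|\le L^6$, the terms containing $b_j$ change $v$ by at most $CL^7V2^{-j_2/2}=o(V)$. The remaining terms change it by at most $\sum_ja_j\max|U|$, with the maximum taken over level $j$. This has expectation at most $C_2\kappa V$ for an absolute constant $C_2$. We can therefore fix $\kappa$ so that each chain stays good with probability at least $0.9$.

### Step 3. Comparing one transition

Take two good states with the same revealed data. In every transition, the newly revealed variables have almost everywhere positive densities, so their laws are equivalent.

At level 0, $X^\circ\sim N(e^{\pm\delta}\bar W,e^{\pm2\delta}h_0)$. Given $X^\circ$, the variable $S^\circ$ is normal with mean $V+e^{\pm2\delta}(X^\circ)^{-2}$ and variance $a_0^2$. Since $P(X^\circ<1/4)\to0$, this transition has
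$$d_H^2\le C\delta^2(h_0^{-1}+a_0^{-2})+o(1)\le Cc_1^2+o(1).$$
The transition that reveals the variables $\Gamma$ has $d_H^2\le C2^{j_1}L^{-10}=o(1)$.

Now fix an interval of level $j\ge1$. Write $h=h_j$, $a=a_j$ and $r_j=\sqrt h/a$, so that
$$r_j^2\le C(j+1)^42^{-j}. \tag{S3.2}$$
Put $Y=\log X$. We compare the two laws of $(X^\circ,S^\circ)$ in three stages.

*Linearization.* The event $|\sqrt h\,\xi|>1/4$ has probability at most $Ch^2$. Outside it, with $R=(\Delta W)^2+h\xi^2$,
$$\log W^\circ=\overline{\log W}+\frac{\sqrt h\,\xi}{\bar W}+O(R),\qquad(W^\circ)^{-2}=\overline{W^{-2}}-\frac{2\sqrt h\,\xi}{\bar W^3}+O(R).$$
Given $(\xi,\eta)$, the pair $(Y^\circ,S^\circ)$ is a translate of $(\sqrt{c_0h}\,L_j^\gamma\zeta,\ aU)$. Translating $\zeta$ or $U$ by $t$ costs at most $Ct^2$ in $d_H^2$, since the square roots of their densities have square-integrable derivatives. Dropping the remainders therefore costs at most
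$$C\{(\Delta W)^4/h+h\}(L_j^{-2\gamma}+r_j^2)+Ch^2. \tag{S3.3}$$
After this change,
$$\begin{pmatrix}(Y^\circ-\bar Y)/\sqrt h\\(S^\circ-\bar S)/a\end{pmatrix}=B\begin{pmatrix}\xi\\U\end{pmatrix}+\eta f+\begin{pmatrix}\sqrt{c_0}\,L_j^\gamma\zeta\\0\end{pmatrix},$$
where
$$B=\begin{pmatrix}\bar W^{-1}&0\\-2r_j\bar W^{-3}&1\end{pmatrix},\qquad f=\begin{pmatrix}\sqrt{\bar v}\\r_jb_j/\sqrt{\bar v}\end{pmatrix}.$$
The two states share $\bar Y$ and $\bar S$. The term in $\zeta$ is independent noise with the same law for both, so omitting it cannot decrease their distance.

*Normal approximation.* Both $B$ and $B^{-1}$ are bounded. By (S3.2) and the choice of $j_2$, $|f|^2\le3V$. Apply Lemma 2 in the direction of $B^{-1}f$. Since $CV\le L^{-(1-2\gamma)/2}$ for large $n$, replacing $\eta$ by a standard normal variable costs at most
$$(CV)^{2k_j}\le h^2. \tag{S3.4}$$

*Covariances.* We are left with two centered normal laws. Their covariance matrices $\Sigma=BB^T+ff^T$ have eigenvalues bounded away from zero and infinity, so $d_H^2$ is at most $C$ times the squared distance between the matrices. The entries are
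$$\Sigma_{11}=\bar S+O\{(\Delta W)^2\},\quad\Sigma_{12}=r_j(b_j-2\bar W^{-4}),\quad\Sigma_{22}=1+r_j^2(4\bar W^{-6}+b_j^2/\bar v).$$
The contribution of $\Sigma_{11}$ is dominated by the terms (S3.3) for the two states. For $j<j_2$, we have $b_j=0$, and the two values of $\bar W$ differ by at most $2V\log L$. For $j\ge j_2$, we have
$$\Sigma_{12}=r_j\{\Gamma+O(L^{-4})\},\qquad\Sigma_{22}=1+O(r_j^2L^{13}),$$
and the states share $\Gamma$. The remaining cost is therefore at most
$$Cr_j^2V^2\log^2L\quad(j<j_2),\qquad C(r_j^2L^{-8}+r_j^4L^{26})\quad(j\ge j_2). \tag{S3.5}$$

### Step 4. Summation

Given the state, the intervals of a level are independent, so their costs add. By condition 3, the costs (S3.3) and (S3.4) at level $j$ total at most $C\lambda(\log L)(L_j^{-2\gamma}+r_j^2)$. Since $L_j\ge(j+1)\log2$, their sum over all levels is at most
$$C\lambda L^{1-2\gamma}\log L=O(L^{2\gamma-1}\log^3L)=o(1).$$
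By (S3.2), the costs (S3.5) sum to at most
$$C\big(j_2^5V^2\log^2L+L^{-3}+L^{34}2^{-j_2}\big)=o(1).$$
Lemma 3 now bounds the total variation distance between the revealed data under $\Pi^\pm$ by $0.2+\{Cc_1^2+o(1)\}^{1/2}$. For small $c_1$ this is at most $1/2$, uniformly in $w\in[1,2]$.

The revealed data include all observations in $I$. Given $W(x_\pm)$, the observations outside $I$ are independent of them and have the same law under both priors. Hence, given $w\in[1,2]$, the two error probabilities of any test between $\Pi^+$ and $\Pi^-$ sum to at least $1/2$.

Since $\omega_\gamma(1/n)=o(\delta)$, we have $\sigma^2(x_0)\ge e^\delta$ under $\Pi^+$ and $\sigma^2(x_0)\le e^{-\delta}$ under $\Pi^-$. Applying the preceding bound to the test $1\{T_n>1\}$ gives
$$\sup_{\sigma\in\mathcal C(\omega_\gamma)}E\{T_n-\sigma^2(x_0)\}^2\ge\frac{\delta^2}{16}\,P\{1\le W(x_-)\le2\}\ge cV^2.\qquad∎$$

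## S4. Proof of Theorem 4

Part (ii) follows from Lemma 1, because $\omega(h)/m(h)\to\infty$.

For (i), take $h=n^{-1/4}$ and $N=\lceil h^{-\beta}\rceil$. Given $x$, let $t_0$ be the largest multiple of $h$ not exceeding $\min\{x,1-(N+1)h\}$, and set $\tilde\sigma^2(x)=N^{-1}\sum_jD_j^2$. Then $x\in[t_0,t_0+(N+2)h]$, and only $O(1/h)$ windows occur.

By normal and chi-square tail bounds and Lévy's theorem, the following hold simultaneously for all windows, with probability tending to one uniformly in $\sigma$:

- $|\xi_j|$ and $|e_j|/h$ are at most $C\sqrt{\log n}$;
- $|N^{-1}\sum_j\xi_j^2-1|\le C\sqrt{(\log n)/N}$;
- $W$ oscillates by at most $C\sqrt{Nh\log n}$ on intervals of length $(N+2)h$.

On this event, if $W(x)=0$, then (2.1) gives
$$|D_j-\sigma(x)\xi_j|\le C\sqrt{\log n}\,\big\{(Nh)^\beta+h^{\beta-1/2}\sqrt{Nh}+\sqrt h\big\}\le Ch^{\beta/2}\sqrt{\log n}.$$
The triangle inequality in $\mathbb R^N$ then gives $|\tilde\sigma^2(x)-\sigma^2(x)|\le Ch^{\beta/2}\sqrt{\log n}$. ∎

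## S5. Proof of Theorem 5

Let $K_0(t)$ be the Matérn covariance at distance $t$. For $0<t\le1$ it satisfies $K_0(0)-K_0(t)\asymp t^{2\nu}$ and $|K_0''(t)|\le Ct^{2\nu-2}$.

*Sufficiency.* Place $t_0=x_0,t_1,\dots,t_N$ on a line at spacing $h$, with $N=\lceil h^{-\nu/2}\rceil$. Average the data over balls of radius $h^2$ around these points. In the definitions of $D_j$, $\xi_j$, $d_j$ and $\ell$, replace $\sqrt h$ by $[2\{K_0(0)-K_0(h)\}]^{1/2}\asymp h^\nu$.

Let $h\to0$ along a sequence on which $q\to0$, so slowly relative to the mesh that each $e_j$ has standard deviation $O(h^{2\nu})$. The remainders $\rho_j$ of Section S1 then have standard deviation at most $C\{N\ell h^\nu+\ell(Nh)^\nu+h^\nu\}$. This is bounded by a positive power of $h$.

Independence of the $\xi_j$ was used only in (S1.1). The bound on $K_0''$ gives $|\mathrm{Corr}(\xi_i,\xi_j)|\le C(1+|i-j|)^{2\nu-2}$. The Hermite expansion of $\xi^p$ gives
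$$|\mathrm{Cov}(\xi_i^p,\xi_j^p)|\le|\mathrm{Corr}(\xi_i,\xi_j)|\,\mathrm{Var}(\xi^p).$$
So (S1.1) holds with $N^{-1/2}$ replaced by a positive power of $h$, and (S1.2) holds with $h^c$ in place of $h^{1/8}$, for some $c>0$. Replace 32 by $4/c$ in (2.4). The rest of Section S1 then gives (b), and hence (c).

*Necessity.* Suppose the limit inferior is positive. By the entropy bound for Gaussian moduli of continuity (Adler and Taylor (2007, Section 1.3)), almost surely
$$\sup_{|x-y|\le h}|W(x)-W(y)|=O\big(h^\nu\sqrt{\log(1/h)}\big).$$
Thus, for some constant $K$, with positive probability $\sup|W|\le K$ and $W$ has modulus $K\omega$. On this event $(W+2K)/(2K)\in\mathcal C(\omega)$.

The Cameron–Martin space of $W$ consists of restrictions of functions in $H^{\nu+d/2}(\mathbb R^d)$, so it contains the constants. Therefore $W/(2K)\in\mathcal C(\omega)$ with positive probability as well.

Let $W'$ be an independent copy of $W$, and put $\sigma=W'/(2K)$. Let $\Phi$ exchange the two fields, and let $\mathcal E$ be the event that both $W/(2K)$ and $W'/(2K)$ lie in $\mathcal C(\omega)$. Then $P(\mathcal E)>0$. The map $\Phi$ preserves the joint law, the event $\mathcal E$ and the data, and it almost surely changes $\sigma^2(x_0)$. Hence (S2.1) holds with a positive right side, and the last paragraph of the proof of Lemma 1 shows that (c) fails. ∎
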